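# The Survival Bandit Problem with Side Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the survival bandit problem, an agent with budget $B$ pulls one of $K$ arms in each round and must stop if the budget runs out. An agent who knows the safest arm is ruined with probability about $e^{-\gamma B}$, where $\gamma$ is the Lundberg exponent of that arm. Without this knowledge, the Pareto-optimal policies of Riou, Honda and Sugiyama guarantee about $e^{-\gamma B/K}$. We determine how far the factor $K$ can be reduced when each pull also reveals the rewards of other arms, as specified by a directed graph $G$. Uniformly over all instances it cannot be reduced, even with full information. Over instances with $\gamma\le\Gamma$, the optimal factor lies between $\min\{K,m+1\}$ and $\min\{K,m+1+\Gamma/2\}$, where $m$ is the largest size of an acyclic set of arms in $G$. Thus, as $\Gamma\to0$, full information costs exactly a factor $2$ for every $K\ge 2$, while acyclic feedback is no better than bandit feedback. For every $\gamma$, we also find the exact exponent that can be guaranteed on all graphs with a given $m$. Finally, for rewards in $\{-1,1\}$ and full information, we show that Follow-the-Leader has the optimal exponent for all $K$ and $\gamma$, and that its factor tends to $2-1/K$ as $\gamma\to0$. The lower bounds hold at every budget. The upper bounds are asymptotic in $B$.

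## 1 Introduction

Consider an investor who backs one of $K$ trading strategies each day, and whose account is closed once the total loss reaches $B$. Learning which strategy is profitable is useful only if it happens before the money is gone. The same tension appears in a clinical trial which must be halted after too much harm. The survival bandit problem (S-MAB), proposed by Perotto et al. (2019) and analyzed by Riou et al. (2024), models such situations.

The central quantity in that analysis is the probability of ruin. Each arm $k$ has an exponent $\gamma_k$, such that pulling it forever leads to ruin with probability about $e^{-\gamma_kB}$. The EXPLOIT policies of Riou et al. split the budget among the arms. With equal shares, they are ruined with probability about $\exp(-B\sum_k\gamma_k/K)$, and a matching Pareto-type lower bound holds for rewards in $\{-1,0,1\}$. When only one arm is profitable, not knowing which one therefore divides the effective budget by $K$.

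It is tempting to blame this factor on the fact that the agent sees one reward out of $K$. Our investor, however, can often compute what other strategies would have earned. In regret minimization, such side observations replace $K$ by the independence number of the feedback graph, up to logarithms. One might then expect the same for ruin, with no loss at all under full information.

We show that both expectations are wrong, and we find the correct factor.

| Feedback | Optimal factor as $\gamma\to0$ | Optimal factor over all $\gamma$ |
|---|---|---|
| Bandit, or any acyclic graph | $K$ | $K$ |
| Largest acyclic set of size $m$ | $\min\{K,m+1\}$ | $K$ |
| Full information | $2$ | $K$ |
| Full information, rewards in $\{-1,1\}$ | $2-1/K$ | $K$ |

The first three rows hold for rewards in $\{-1,0,1\}$ and for rewards in $[-1,1]$.

## 2 Review of the Literature

The closest work is Riou et al. (2024). Besides the results above, they show how to turn a Pareto-optimal probability of ruin into a Pareto-optimal cumulative reward. Veroutis and Godin (2024) study ruin-averse policies experimentally. Both papers assume bandit feedback. We know of no earlier treatment of side observations in the S-MAB, so the best available factor was $K$, obtained by discarding them.

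Feedback graphs were introduced by Mannor and Shamir (2011). When every arm reveals itself, the minimax regret over a long horizon $T$ is $\sqrt{\alpha T}$ up to logarithms, where $\alpha$ is the independence number (Alon et al., 2015, 2017). The maximum acyclic subgraph appears in upper bounds of Alon et al. (2017), whose combinatorial inequality we use, and in the contextual problem of Wen et al. (2024). With full information, Kapralov and Panigrahy (2011) control losses and regret together, but their learner can neutralize its bet, which our agent cannot do.

Our proofs build on several known ideas. The lower bounds use a change of measure in the tradition of Lai and Robbins (1985). Like Riou et al., we compare with an environment in which ruin is certain. In ours, an arm behaves differently when it is pulled and when it is only watched. The upper bound uses an exponential potential (Cesa-Bianchi and Lugosi, 2006). Its weights form a tempered posterior with a reward-related tilt, somewhat as in Zhang (2022), and its comparison of risk with information recalls Russo and Van Roy (2018).

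## 3 Problem Setup and Definitions

There are $K\ge2$ arms with unknown distributions $F=(F_1,\dots,F_K)$. The rewards $X_t^k\sim F_k$ are independent over rounds and arms. A known feedback graph $G$ assigns to each arm $j$ a set $N(j)\subseteq[K]$ containing $j$. In round $t$:

1. the agent chooses an arm $\pi_t$;
2. it observes $X_t^i$ for all $i\in N(\pi_t)$;
3. it earns $X_t^{\pi_t}$.

A policy may be randomized and may depend on $B$ and $G$. Bandit feedback means $N(j)=\{j\}$, and full information means $N(j)=[K]$.

The arcs of $G$ are the pairs $j\to i$ with $i\in N(j)\setminus\{j\}$. We write $\operatorname{mas}(G)$ for the largest size of a set of arms containing no directed cycle. For undirected graphs this is the independence number. For $N(j)=[j]$ it equals $K$, although the independence number is $1$.

### 3.1 Definition of the Ruin Exponent

Let $S_t=\sum_{s\le t}X_s^{\pi_s}$. The time of ruin is $\tau=\inf\{t:S_t\le-B\}$, and we set
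$$\mathcal E_B(\pi,F)=-\log\mathbb P_F(\tau<\infty).$$

Let $\mathcal F_{[-1,1]}$ be the set of distributions on $[-1,1]$ which give positive mass to $[-1,0)$, and let $\mathcal F_{\{-1,0,1\}}$ be the subset carried by $\{-1,0,1\}$. The Lundberg exponent of $A\in\mathcal F_{[-1,1]}$ is
$$\gamma(A)=\max\{\theta\ge0:\mathbb E_A[e^{-\theta X}]\le1\}.$$
It agrees with the quantity $\gamma$ of Riou et al., and it is positive exactly when $A$ has positive mean. By strict convexity, $\mathbb E_A[e^{-\theta X}]<1$ for $0<\theta<\gamma(A)$. Lundberg's inequality states that a random walk with steps from $A$ ever falls to $-B$ or below with probability at most $e^{-\gamma(A)B}$ (Asmussen and Albrecher, 2010). We write $\gamma^*(F)=\max_k\gamma(F_k)$.

### 3.2 Definition of the Objective

An agent who knows $F$ can secure the exponent $\gamma^*(F)$. We ask how much of it a learner can retain.

**Definition 1.** Fix $G$ and a class $\mathcal C$ of distributions. A function $g$ is *achievable* if there are policies $(\pi^B)_{B>0}$ such that
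$$\liminf_{B\to\infty}\frac{\mathcal E_B(\pi^B,F)}{B}\ge g(\gamma^*(F))\qquad\text{for all }F\in\mathcal C^K\text{ with }\gamma^*(F)>0.$$
For $\Gamma>0$, the *price of learning* $\rho_\Gamma(G)$ is the infimum of all $\rho>0$ for which $\gamma\mapsto(\gamma/\rho)\mathbf 1_{\gamma\le\Gamma}$ is achievable.

The budget splitting of Riou et al. achieves $\gamma/K$ on every graph. Indeed, play the arms in turn, and abandon each once its own loss reaches $B/K-1$. Each abandoned arm has lost less than $B/K$, so ruin requires abandoning the safest arm. This has probability at most $e^{-\gamma^*(F)(B/K-1)}$. Hence $\rho_\Gamma(G)\le K$.

**Theorem 2.** *Let $\mathcal C$ be $\mathcal F_{\{-1,0,1\}}$ or $\mathcal F_{[-1,1]}$, let $G$ be any feedback graph, and let $m=\operatorname{mas}(G)$. For every $\Gamma>0$,*
$$\min\{K,\,m+1\}\ \le\ \rho_\Gamma(G)\ \le\ \min\{K,\,m+1+\Gamma/2\}.$$
*Moreover, $\rho_\Gamma(G)\to K$ as $\Gamma\to\infty$.*

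For scale, all arms in the experiments of Riou et al. have $\gamma\le\log2$. At $\Gamma=\log 2$, the two bounds differ by less than $0.35$.

## 4 Strategy and Structure of the Paper

### 4.1 Strategy of the Paper

This subsection is heuristic, and no proof relies on it.

An arm with small mean $\mu$ and unit variance has $\gamma\approx2\mu$. Let $G$ consist of $m$ large cliques, with one such arm hidden among arms of mean $y$. Ruin can result from two kinds of bad luck acting together. First, the good arm looks like the others whenever it is watched, which happens in a fraction $1/m$ of the rounds. Second, whichever arm is pulled returns $-\ell$ on average. The cost in log-probability per round is about
$$\frac{(\mu-y)^2}{2m}+\frac{(y+\ell)^2}{2}.$$
Its minimum over $y$ is $(\mu+\ell)^2/(2(m+1))$. Ruin takes $B/\ell$ rounds, so the choice $\ell=\mu$ gives a total cost of $\gamma B/(m+1)$. The second kind of bad luck accounts for the "$+1$", and no amount of feedback removes it.

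Acyclic sets enter through the reward $0$. Mixing an arm with zeros leaves its exponent unchanged but slows it down. Along an acyclic set, we can arrange that each arm reveals only much slower arms, about which almost nothing is learned before ruin.

### 4.2 Structure of the Paper

Section 5 proves the lower bounds in Theorem 2. Section 6 introduces a framework of policies called COVER. Section 7 uses it to prove the upper bound and to identify the exact exponent at every $\gamma$. Section 8 treats rewards in $\{-1,1\}$. The longer computations are in the appendices.

## 5 Study of the Probability of Ruin

### 5.1 Main Results on the Probability of Ruin

The instances in the next two results depend neither on the policy nor on the budget.

**Theorem 3.** *Let $r=\min\{K,\operatorname{mas}(G)+1\}$, $\gamma>0$ and $\epsilon\in(0,1)$. There are instances $F^{(1)},\dots,F^{(r)}\in\mathcal F_{\{-1,0,1\}}^K$ with $0<\gamma^*(F^{(k)})\le\gamma$ such that, for every $B>0$ and every policy $\pi$,*
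$$\sum_{k=1}^r\frac{\mathcal E_B(\pi,F^{(k)})}{\gamma^*(F^{(k)})}\le(1+2K\epsilon)(B+1).$$

So the agent must in effect divide its budget among $r$ instances. For very safe arms, it must divide it among $K$ instances, whatever it observes.

**Proposition 4.** *Let $\gamma\ge\log K$. There are instances $F^{(1)},\dots,F^{(K)}$ with rewards in $\{-1,1\}$ and $\gamma^*(F^{(k)})=\gamma$ such that, for every $G$, every $B>0$ and every $\pi$,*
$$\sum_{k=1}^K\mathcal E_B(\pi,F^{(k)})\le\bigl(\gamma+K\log(2eK)\bigr)(B+1).$$

### 5.2 Main Ingredient of the Proofs

**Lemma 5.** *For each arm $j$, let $P_j$ and $U_j$ be finitely supported distributions on $[-1,1]$, with $\ell_j:=\mathbb E_{P_j}[-X]>0$. For every $\pi$ and $B$, there are $n_1,\dots,n_K\ge0$ with $\sum_jn_j\ell_j\le B+1$ such that*
$$\mathcal E_B(\pi,F)\le\sum_{j=1}^Kn_j\Bigl(\mathrm{KL}(P_j\|F_j)+\sum_{i\in N(j)\setminus\{j\}}\mathrm{KL}(U_i\|F_i)\Bigr)\tag{1}$$
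*for every $F$ for which these divergences are finite.*

We call the expression in parentheses the *cost* of arm $j$ under $F$.

*Proof.* Let $\mathbb Q$ be the law of the interaction in which, once arm $j$ is chosen, its reward is drawn from $P_j$ and each other observed reward is drawn independently from $U_i$. Let $n_j$ be the expected number of pulls of $j$ up to $\tau$ under $\mathbb Q$. Optional stopping gives
$$\mathbb E_{\mathbb Q}\Bigl[\sum_{s\le\tau\wedge t}\ell_{\pi_s}\Bigr]=-\mathbb E_{\mathbb Q}[S_{\tau\wedge t}]\le B+1.$$
Letting $t\to\infty$ yields $\sum_jn_j\ell_j\le B+1$, and in particular $\mathbb E_{\mathbb Q}[\tau]<\infty$.

Let $Z_t$ be the log-likelihood ratio of $\mathbb Q$ to $\mathbb P_F$ for the observations of the first $t$ rounds. Then $\mathbb P_F(\tau=t)\ge\mathbb E_{\mathbb Q}[\mathbf 1_{\tau=t}e^{-Z_t}]$. Summing over $t$ and applying Jensen's inequality, we get $\mathcal E_B(\pi,F)\le\mathbb E_{\mathbb Q}[Z_\tau]$. Under $\mathbb Q$, the increments of $Z$ are bounded, and their conditional mean is the cost of the chosen arm. Optional stopping therefore identifies $\mathbb E_{\mathbb Q}[Z_\tau]$ with the right side of (1). ∎

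### 5.3 Proofs of Theorem 3 and Proposition 4

For $\gamma\in\mathbb R$ and $\delta\in(0,1]$, let $M(\gamma,\delta)$ put masses $\frac{\delta}{1+e^\gamma}$, $1-\delta$ and $\frac{\delta e^\gamma}{1+e^\gamma}$ on $-1$, $0$ and $1$. Its mean is $\delta\tanh(\gamma/2)$. For $\gamma>0$ its exponent is $\gamma$, and
$$\mathrm{KL}\bigl(M(-\gamma,\delta)\,\|\,M(\gamma,\delta)\bigr)=\gamma\,\delta\tanh(\gamma/2).\tag{2}$$

*Proof of Theorem 3.* Take an acyclic set of $r-1$ arms. Label it $1,\dots,r-1$ so that its arcs go from larger to smaller labels, and label the other arms arbitrarily. Then
$$k<r\ \text{ and }\ k\in N(j)\setminus\{j\}\quad\Longrightarrow\quad j>k.\tag{3}$$

Let $\gamma_j=\gamma$ for $j<r$, and let $\gamma_r=\epsilon\gamma$. For $j\le r$, choose $\delta_j\in(0,1]$ so that
$$\ell_j:=\delta_j\tanh(\gamma_j/2)=\epsilon^{r-j}\tanh(\epsilon\gamma/2),$$
and put $A_j=M(\gamma_j,\delta_j)$ and $P_j=M(-\gamma_j,\delta_j)$. For $j>r$, let $P_j$ be the point mass at $-1$, so that $\ell_j=1$. Thus $\ell_k\le\epsilon\ell_j$ whenever $k<r$ and $j>k$.

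Set $U_r=A_r$, and $U_j=P_j$ for $j\ne r$. Let $F^{(r)}=(U_1,\dots,U_K)$. For $k<r$, obtain $F^{(k)}$ from $F^{(r)}$ by giving arm $k$ the distribution $A_k$. Then $\gamma^*(F^{(k)})=\gamma_k$ for all $k\le r$.

Lemma 5 and (2) give $\mathcal E_B(\pi,F^{(r)})\le\gamma_rn_r\ell_r$. For $k<r$, using also (3),
$$\mathcal E_B(\pi,F^{(k)})\le\gamma n_k\ell_k+\epsilon\gamma n_r\ell_r+\gamma\sum_{j>k}n_j\ell_k\le\gamma\bigl(n_k\ell_k+2\epsilon(B+1)\bigr).$$
Divide the $k$-th bound by $\gamma_k$, add them, and use $\sum_kn_k\ell_k\le B+1$. ∎

*Proof of Proposition 4.* In $F^{(k)}$, arm $k$ has distribution $M(\gamma,1)$. Every other arm returns $-1$ with probability $1/K$ and $1$ otherwise, so its exponent is $\log(K-1)<\gamma$.

Apply Lemma 5 with each $P_j$ the point mass at $-1$ and each $U_j$ the point mass at $1$. Sum the cost of any arm over the $K$ instances. The pulled arm contributes $\log(1+e^\gamma)+(K-1)\log K$. Each of the at most $K-1$ watched arms contributes
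$$\log(1+e^{-\gamma})+(K-1)\log\tfrac K{K-1}\le\log(2e).$$
The total is at most $\gamma+K\log(2eK)$, and $\sum_jn_j\le B+1$. ∎

## 6 The COVER Framework

### 6.1 Definition of the COVER Framework

Let $\mathcal X\subset[-1,1]$ be finite, with $-1\in\mathcal X$. Let $\mathcal V$ be a finite family of instances $\nu=(\nu_1,\dots,\nu_K)$ on $\mathcal X$, all of whose masses are at least $p>0$. Each $\nu$ comes with a target exponent $\theta_\nu\ge0$.

For a probability vector $\lambda$ on $\mathcal V$, put $\theta_\lambda=\sum_\nu\lambda_\nu\theta_\nu$. For each arm $i$, define a distribution $H_i$ and a number $c_i$ by
$$\prod_\nu\nu_i(x)^{\lambda_\nu}=e^{-c_i}H_i(x),\qquad x\in\mathcal X.$$
Taking logarithms and averaging under $H_i$ gives
$$c_i=\sum_\nu\lambda_\nu\mathrm{KL}(H_i\|\nu_i)\ge0.\tag{4}$$
So $c_i$ measures how much the instances disagree about arm $i$.

**Definition 6.** Arm $j$ is *$\lambda$-covered with margin $\omega\ge0$* if
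$$\log\mathbb E_{H_j}[e^{-\theta_\lambda X}]+\omega\le\sum_{i\in N(j)}c_i.$$
If this holds with $\omega=0$, we simply say that $j$ is $\lambda$-covered.

For a history $h$ with observations in $\mathcal X$, let $\nu(h)$ be the product of the $\nu$-probabilities of all its observations, and let $S(h)$ be the reward earned. Given $\varepsilon>0$, set
$$W_\nu(h)=\nu(h)e^{-\theta_\nu S(h)},\qquad\lambda_\nu(h)=\frac{W_\nu(h)^\varepsilon}{\sum_{\nu'}W_{\nu'}(h)^\varepsilon}.$$
A deterministic policy *belongs to COVER with margin $\omega$* if, after every history $h$, it pulls an arm which is $\lambda(h)$-covered with margin $\omega$. For the analysis we let it continue after ruin, and write $\mathcal H_t$ for its possible histories of length $t$.

**Proposition 7.** *Let $D=K\log(1/p)+2\max_\nu\theta_\nu$. A policy in COVER with margin $\omega$ satisfies, for all $\nu\in\mathcal V$ and $t\ge0$,*
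$$\sum_{h\in\mathcal H_t}W_\nu(h)\le|\mathcal V|^{1/\varepsilon}\exp\bigl((\varepsilon D^2/8-\omega)t\bigr).$$

*Proof.* Let $\Phi(h)=(\sum_\nu W_\nu(h)^\varepsilon)^{1/\varepsilon}$. It dominates each $W_\nu(h)$ and starts at $|\mathcal V|^{1/\varepsilon}$.

Suppose that arm $j$ is pulled after $h$ and that $x=(x_i)_{i\in N(j)}$ is observed. The numbers $\xi_\nu=\sum_{i\in N(j)}\log\nu_i(x_i)-\theta_\nu x_j$ lie in an interval of length $D$. With $\lambda=\lambda(h)$, Hoeffding's lemma gives
$$\frac{\Phi(h,x)}{\Phi(h)}=\Bigl(\sum_\nu\lambda_\nu e^{\varepsilon\xi_\nu}\Bigr)^{1/\varepsilon}\le e^{\varepsilon D^2/8}e^{\sum_\nu\lambda_\nu\xi_\nu}=e^{\varepsilon D^2/8}e^{-\theta_\lambda x_j}\prod_{i\in N(j)}e^{-c_i}H_i(x_i).$$
By Definition 6, the sum of the right side over $x$ is at most $e^{\varepsilon D^2/8-\omega}$. Induction on $t$ gives the claimed bound for $\sum_{h\in\mathcal H_t}\Phi(h)$. ∎

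### 6.2 Existence of a Covered Arm

It remains to find how large the targets can be if a covered arm is to exist for every $\lambda$. For $m\ge1$ and $\gamma>0$, define $g_m(\gamma)$ as the solution $\theta>0$ of
$$\boxed{\ \frac{e^{m(e^\theta-1)}-1}{m\theta}=\frac{e^\gamma-1}{\gamma}\ }\tag{5}$$
and let $g_m(0)=0$. With $L(y)=\log\frac{e^y-1}{y}$ and $L(0)=0$, equation (5) reads
$$L(\gamma)=L(\theta)+L\bigl(m(e^\theta-1)\bigr).\tag{6}$$

The function $L$ is the cumulant generating function of the uniform law on $[0,1]$. It is therefore increasing and convex, and so superadditive on $[0,\infty)$. It follows that $g_m$ is well defined, continuous and increasing, and that
$$m(e^\theta-1)\le\gamma\le\theta+m(e^\theta-1)\le(m+1)(e^\theta-1).$$
Since $\log(1+x)\ge x/(1+x/2)$ for $x\ge0$, we obtain
$$\frac{\gamma}{m+1+\gamma/2}\le\log\Bigl(1+\frac\gamma{m+1}\Bigr)\le g_m(\gamma)\le\log\Bigl(1+\frac\gamma m\Bigr).\tag{7}$$

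The next lemma, proved in Appendix A, allows one policy to serve all values of $\gamma$. Its essential feature is that $u$ is affine in the target $g_m(\gamma(A))$.

**Lemma 8.** *For all $m\ge1$ and $\theta>0$, there is $s>0$ with the following property. If $A\in\mathcal F_{[-1,1]}$ and $u:=m+s\,(g_m(\gamma(A))-\theta)$ is positive, then*
$$\mathbb E_A\bigl[\exp\bigl(u(e^{-\theta X}-1)\bigr)\bigr]\le1.$$

We also use an inequality of Alon et al. (2017), stated here with arcs reversed. For all $c\in[0,\infty)^K$,
$$\sum_{j:\,c_j>0}\frac{c_j}{\sum_{i\in N(j)}c_i}\le\operatorname{mas}(G).\tag{8}$$
To verify it, give each arm with $c_j>0$ an independent exponential clock of rate $c_j$, and select $j$ if its clock rings first within $N(j)$. The selected set is acyclic, and its expected size is the left side of (8).

**Proposition 9.** *Let $m\ge\operatorname{mas}(G)$ and $\theta_\nu=g_m(\gamma^*(\nu))$. Then for every $\lambda$, some arm is $\lambda$-covered.*

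*Proof.* Let $\theta=\theta_\lambda$. If $\theta=0$, every arm is covered. Otherwise, suppose that none is, and put $v_j=\mathbb E_{H_j}[e^{-\theta X}]-1$. Then
$$v_j\ge\log(1+v_j)>\sum_{i\in N(j)}c_i\ge0\qquad\text{for all }j.\tag{9}$$

Take $s$ from Lemma 8, and let $u_\nu=\max\{0,\,m+s(\theta_\nu-\theta)\}$. Since $\theta$ is the $\lambda$-average of the $\theta_\nu$, we have $\sum_\nu\lambda_\nu u_\nu\ge m$.

Let $k$ be an arm with $\gamma(\nu_k)=\gamma^*(\nu)$. Apply the variational inequality $\mathrm{KL}(H\|A)\ge\mathbb E_H[f]-\log\mathbb E_A[e^f]$ with $f(x)=u_\nu(e^{-\theta x}-1)$. By Lemma 8, this gives $\mathrm{KL}(H_k\|\nu_k)\ge u_\nu v_k$. Hence, by (4),
$$\sum_j\frac{c_j}{v_j}=\sum_\nu\lambda_\nu\sum_j\frac{\mathrm{KL}(H_j\|\nu_j)}{v_j}\ge\sum_\nu\lambda_\nu u_\nu\ge m.$$
In particular some $c_j$ is positive. But then (9) and (8) give $\sum_jc_j/v_j<m$, a contradiction. ∎

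## 7 A Policy with the Optimal Exponent

### 7.1 The Policy COVER-GRID

We run the framework on a grid of instances. Rewards are rounded with a small downward bias, which will absorb the term $\varepsilon D^2/8$ in Proposition 7.

> **Algorithm 1: COVER-GRID.** Input: $B$, $G$ and $m\ge\operatorname{mas}(G)$.
>
> 1. Set $n=\max\{3,\lceil B^{1/4}\rceil\}$, $\varepsilon=n^{-2}$ and $\mathcal X=\{-1,-1+\frac1n,\dots,1\}$.
> 2. Let $\mathcal V$ consist of all instances on $\mathcal X$ whose masses are positive multiples of $n^{-3}$. Set $\theta_\nu=g_m(\gamma^*(\nu))$.
> 3. Record each observed reward $x$ as $\tilde x=\lfloor(n-1)x-1\rfloor/n\in\mathcal X$.
> 4. Given the recorded history $h$, pull the $\lambda(h)$-covered arm of smallest index.

Proposition 9 shows that the last step is always possible.

**Theorem 10.** *For every graph with $\operatorname{mas}(G)\le m$ and every $F\in\mathcal F_{[-1,1]}^K$, COVER-GRID satisfies*
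$$\mathbb P_F(\tau<\infty)\le\exp\bigl(-g_m(\gamma^*(F))\,B+o(B)\bigr)\qquad\text{as }B\to\infty.$$

The proof is in Appendix B. The exponent does not depend on $K$. The next result, proved in Appendix C, shows that it cannot be increased at any value of $\gamma$.

**Theorem 11.** *Let $m\ge1$, $\gamma>0$ and $\theta>g_m(\gamma)$. Let $K$ be large enough, depending on $m,\gamma,\theta$, and suppose that $|N(j)|\le K/m$ for all $j$. There are $F^{(1)},\dots,F^{(K)}\in\mathcal F_{[-1,1]}^K$ with $\gamma^*(F^{(k)})=\gamma$ such that, for every $B>0$ and every policy,*
$$\max_k\mathbb P_{F^{(k)}}(\tau<\infty)\ge e^{-\theta(B+1)}.$$

A disjoint union of $m$ equal cliques satisfies this hypothesis and has $\operatorname{mas}(G)=m$. Therefore, over $\mathcal F_{[-1,1]}$ and for each integer $m\ge1$, **$g_m$ is the pointwise largest function achievable on every graph with $\operatorname{mas}(G)\le m$.**

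*Proof of Theorem 2.* The upper bound follows from Theorem 10, inequality (7), and $\rho_\Gamma(G)\le K$.

Now suppose that $(\gamma/\rho)\mathbf 1_{\gamma\le\Gamma}$ is achievable. Apply Theorem 3 with $\gamma=\Gamma$, divide by $B$, and let $B\to\infty$. This gives $r/\rho\le1+2K\epsilon$ for every $\epsilon\in(0,1)$, so $\rho\ge r$. For $\Gamma\ge\log K$, Proposition 4 likewise gives $K\Gamma/\rho\le\Gamma+K\log(2eK)$. Hence $\rho_\Gamma(G)\to K$ as $\Gamma\to\infty$. ∎

### 7.2 Discussion

With full information, the best exponent valid for all $K$ is $g_1(\gamma)$. It behaves like $\gamma/2$ for small $\gamma$, but only like $\log\gamma$ for large $\gamma$. Most of the protection offered by an extremely safe arm is thus lost when that arm is hidden among many others.

Our guarantees refer to the safest arm only. When most arms are equally safe, the EXPLOIT exponent $\sum_k\gamma(F_k)/K$ can exceed $g_m(\gamma^*(F))$, so we do not claim that COVER-GRID is better on every instance. Its grid is also very large, and we make no claim of computational efficiency.

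## 8 The Case of Bernoulli Rewards

The proofs of Theorems 3 and 11 use arms which return $0$ most of the time. We now show that full information has a price even without such arms.

For $z\in\mathbb R$, let $R_z=M(2z,1)$, and let $\Lambda(z)=\log\cosh z$. Thus $R_z(x)=\frac12e^{zx-\Lambda(z)}$ for $x=\pm1$, and $\gamma(R_z)=\max\{2z,0\}$. For $\gamma>0$ and $z\le\gamma/2$, define $y\le z$ by $Kz=\gamma/2+(K-1)y$, and put
$$C_\gamma(z)=\Lambda(\gamma/2)+(K-1)\Lambda(y)-K\Lambda(z)\ge0,$$
$$g_K^\pm(\gamma)=\max\bigl\{\theta\ge0:\ \Lambda(z-\theta)-\Lambda(z)\le C_\gamma(z)\text{ for all }z\le\gamma/2\bigr\}.\tag{10}$$
The set in (10) is a closed interval containing $0$. Taking $z=\gamma/2$ shows that it lies in $[0,\gamma]$.

Follow-the-Leader (FTL) pulls an arm maximizing $\sum_{s<t}X_s^k$, with ties broken by index. It needs no parameter, not even $B$.

**Theorem 12.** *Consider full information and the class $\{R_z:z\in\mathbb R\}$.*

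1. *FTL achieves $g_K^\pm$.*
2. *If $\theta>g_K^\pm(\gamma)$, there are $K$ instances with $\gamma^*=\gamma$ such that, for every $B>0$ and every policy, one of them has probability of ruin at least $e^{-\theta(B+1)}$.*
3. *The ratio $\gamma/g_K^\pm(\gamma)$ tends to $2-1/K$ as $\gamma\to0$, and to $K$ as $\gamma\to\infty$.*

The proof, in Appendix D, shows that FTL belongs to COVER when $\mathcal V$ consists of the permutations of the true instance.

## 9 Conclusion

We have measured how far side observations can improve the ruin guarantee of Riou et al. Their factor $K$ is optimal under any feedback if very safe arms are allowed. For small exponents the optimal factor is $\min\{K,\operatorname{mas}(G)+1\}$, and equation (5) gives the best guarantee in terms of $\operatorname{mas}(G)$ at every exponent.

Three questions remain. Our upper bounds are asymptotic in $B$, so the value of side observations at a small fixed budget is unknown. They also assume that the arms are independent within a round. Finally, it would be useful to attain $g_m$ with a policy as simple as FTL.

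## Appendix A. Proof of the Exponential Inequality (Lemma 8)

The product formula for $\sinh$ gives $L(y)=y/2+\sum_{k\ge1}\log(1+y^2/(2\pi k)^2)$. Together with convexity, this shows that on $[0,\infty)$,
$$L'\ge\tfrac12,\qquad0\le L''\le\sum_{k\ge1}\frac{2}{(2\pi k)^2}=\frac1{12}.$$

Let $y=m(e^\theta-1)$. Since $y\ge\theta$, the ratio $\beta=L'(\theta)/L'(y)$ lies in $(0,1]$. Set
$$\kappa=me^\theta+\beta\le2me^\theta,\qquad s=\frac{\kappa}{e^\theta-1}.$$

**Step 1: the reward $-1$.** Write $\gamma=\gamma(A)$, $d=g_m(\gamma)-\theta$ and $z=u(e^\theta-1)=y+\kappa d$. By assumption $z>0$, so $d>-y/\kappa>-1$. Hence
$$e^d-1-d\ge d^2/2+d^3/6\ge d^2/3.$$
Let $y_1=m(e^{\theta+d}-1)$, so that $y_1-z=me^\theta(e^d-1-d)-\beta d$. By (6) and convexity,
$$\begin{aligned}
L(\gamma)-L(\theta)-L(z)&=[L(y_1)-L(z)]+[L(\theta+d)-L(\theta)]\\
&\ge L'(z)(y_1-z)+\beta L'(y)d\\
&=L'(z)\,me^\theta(e^d-1-d)-\beta d\,\bigl(L'(z)-L'(y)\bigr)\\
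&\ge\frac{me^\theta d^2}{6}-\frac{\kappa d^2}{12}\ \ge0.
\end{aligned}$$
In particular $\gamma>0$, and exponentiating gives
$$\frac{e^\gamma-1}{\gamma}\ge\frac{e^{u(e^\theta-1)}-1}{u\theta}.\tag{11}$$

**Step 2: all other rewards.** Define
$$f(w)=\frac{u\theta}{\gamma}(e^{\gamma w}-1)-\bigl(e^{u(e^{\theta w}-1)}-1\bigr).$$
Then $f(0)=0$, and $f(1)\ge0$ by (11). The derivative $f'(w)$ has the sign of
$$q(w)=(\gamma-\theta)w-u(e^{\theta w}-1),$$
which is strictly concave and vanishes at $0$. If $q'(0)\le0$, then $q<0$ on $(0,1]$, contradicting $f(1)\ge0$. So $q'(0)>0$.

Consequently $f$ decreases on $(-\infty,0]$, while on $[0,\infty)$ it first increases and then decreases. As $f(0)=0\le f(1)$, we get $f\ge0$ on $[-1,1]$. Substituting $w=-X$ and taking expectations,
$$\mathbb E_A\bigl[e^{u(e^{-\theta X}-1)}\bigr]-1\le\frac{u\theta}{\gamma}\bigl(\mathbb E_A[e^{-\gamma X}]-1\bigr)\le0.\qquad∎$$

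## Appendix B. Proof of the Performance of COVER-GRID (Theorem 10)

We may assume $\gamma^*(F)>0$. Let $\tilde F_k$ be the law of a recorded reward of arm $k$. The rounding satisfies
$$\tilde x\le(1-1/n)x-1/n,\qquad|\tilde x-x|\le3/n.\tag{12}$$

**A nearby grid instance.** Put $\eta=(2n+1)/n^3$. There is $\nu\in\mathcal V$ with $\nu_k\ge(1-\eta)\tilde F_k$ for every $k$. To obtain it, give each of the $2n+1$ points $x\in\mathcal X$ the mass $(\lfloor(n^3-2n-1)\tilde F_k(x)\rfloor+1)/n^3$, and add the remaining mass to one point.

If $0<\gamma'<\gamma(F_k)$, then (12) and $\eta\to0$ imply
$$\mathbb E_{\nu_k}[e^{-\gamma'X}]\to\mathbb E_{F_k}[e^{-\gamma'X}]<1\qquad\text{as }B\to\infty.$$
Hence $\gamma(\nu_k)\ge\gamma'$ for large $B$. Since $g_m$ is continuous and increasing,
$$\liminf_{B\to\infty}\theta_\nu\ge g_m(\gamma^*(F))>0.\tag{13}$$

**Size of the parameters.** Every grid distribution has mass at least $n^{-3}$ at $-1$, so its exponent is at most $3\log n$. By (7), so is every target. Thus $D\le(3K+6)\log n$. Also $\log|\mathcal V|\le3K(2n+1)\log n$.

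**Summing over the time of ruin.** If $\tau=t$, then by (12) the recorded history $h\in\mathcal H_t$ satisfies $S(h)\le-(1-1/n)B-t/n$. Under $F$, each $h\in\mathcal H_t$ has probability at most $(1-\eta)^{-Kt}\nu(h)$. Proposition 7 with $\omega=0$ therefore gives
$$\mathbb P_F(\tau=t)\le|\mathcal V|^{n^2}e^{-\theta_\nu(1-1/n)B}\exp\Bigl(-t\Bigl[\frac{\theta_\nu}{n}-\frac{D^2}{8n^2}-K\log\frac1{1-\eta}\Bigr]\Bigr).$$
The last two terms in the square brackets are $O(n^{-2}\log^2n)$. By (13), the bracket is at least $\theta_\nu/(2n)$ for large $B$. Summing over $t\ge1$,
$$\mathbb P_F(\tau<\infty)\le\frac{2n}{\theta_\nu}\,|\mathcal V|^{n^2}e^{-\theta_\nu(1-1/n)B}.$$
Finally, $n^2\log|\mathcal V|=O(B^{3/4}\log B)=o(B)$, and (13) completes the proof. ∎

## Appendix C. Proof of the Optimality of $g_m$ (Theorem 11)

Fix $\theta_1\in(g_m(\gamma),\theta)$, and write $\psi_\vartheta(x)=\exp(m(e^{-\vartheta x}-1))$.

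**The safest arm.** For $b\in(0,1]$, let $A_b$ be the distribution on $\{-1,b\}$ with masses proportional to $1/(e^\gamma-1)$ and $1/(1-e^{-\gamma b})$. Then $\mathbb E_{A_b}[e^{-\gamma X}]=1$, so $A_b$ has exponent $\gamma$ and positive mean. The sign of $\mathbb E_{A_b}[\psi_{\theta_1}]-1$ is that of
$$\frac{e^{m(e^{\theta_1}-1)}-1}{e^\gamma-1}-\frac{1-\psi_{\theta_1}(b)}{1-e^{-\gamma b}}.$$
As $b\to0$, the second fraction tends to $m\theta_1/\gamma$. This limit is smaller than the first fraction, by (5) and $\theta_1>g_m(\gamma)$. Fix $b$ with $\mathbb E_{A_b}[\psi_{\theta_1}]>1$.

At $\vartheta=0$, the function $\vartheta\mapsto\mathbb E_{A_b}[\psi_\vartheta]$ equals $1$ and has negative derivative. Hence $\mathbb E_{A_b}[\psi_\vartheta]=1$ for some $\vartheta\in(0,\theta_1)$.

Let $A$ be the mixture of $A_b$, with weight $\delta>0$, and the point mass at $0$. We still have $\mathbb E_A[e^{-\gamma X}]=\mathbb E_A[\psi_\vartheta]=1$.

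**The other arms and the change of measure.** Define
$$dU=\psi_\vartheta\,dA,\qquad v=\mathbb E_U[e^{-\vartheta X}]-1,\qquad dP=\frac{e^{-\vartheta x}}{1+v}\,dU,\qquad\ell=\mathbb E_P[-X].$$
The functions $\psi_\vartheta$ and $e^{-\gamma x}$ are strictly decreasing, so they are positively correlated under $A$. Thus $\mathbb E_U[e^{-\gamma X}]>1$ and $\gamma(U)<\gamma$. Direct computation gives
$$\mathrm{KL}(U\|A)=mv,\qquad\mathrm{KL}(P\|U)=\vartheta\ell-\log(1+v).$$
Since $U\ne A$, we have $v>0$, and so $\vartheta\ell\ge\log(1+v)>0$. Therefore
$$\mathrm{KL}(P\|U)+\frac{\mathrm{KL}(U\|A)}m=\vartheta\ell+v-\log(1+v)\le\vartheta\ell\,\frac{v}{\log(1+v)}.$$
The number $v$ is proportional to $\delta$. Fix $\delta$ so small that the right side is at most $\theta_1\ell$. Then take $K$ so large that $\mathrm{KL}(P\|A)/K\le(\theta-\theta_1)\ell$.

**The bound.** In $F^{(k)}$, give arm $k$ the distribution $A$ and all other arms the distribution $U$. Apply Lemma 5 with $P_j=P$ and $U_j=U$. Averaged over $k$, the cost of arm $j$ is
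$$\frac{K-1}K\mathrm{KL}(P\|U)+\frac1K\mathrm{KL}(P\|A)+\frac{|N(j)|-1}K\mathrm{KL}(U\|A)\le\theta\ell.$$
Hence $\frac1K\sum_k\mathcal E_B(\pi,F^{(k)})\le\theta(B+1)$, which proves the theorem. ∎

## Appendix D. Proof of the Optimality of FTL (Theorem 12)

### D.1 Upper Bound

Let $\eta_1\ge\dots\ge\eta_K$ be the sorted parameters of the true arms, with $\eta_1=\gamma/2>0$. There is nothing to prove unless $g_K^\pm(\gamma)>0$. Fix $0<\theta<g_K^\pm(\gamma)$. By strict convexity in $\theta$, the inequalities in (10) are strict. By compactness, there is $\omega>0$ such that
$$\Lambda(z-\theta)-\Lambda(z)+\omega\le C_\gamma(z)\qquad\text{for all }z\in[\eta_K,\eta_1].\tag{14}$$

Let $\mathcal V$ be the family of instances $(R_{\eta_{\sigma(i)}})_{i\in[K]}$, indexed by the permutations $\sigma$, all with target $\theta$. Take $\varepsilon=4\omega/D^2$. If $S^i$ denotes the sum of the observed rewards of arm $i$, then $\lambda_\sigma\propto\exp(\varepsilon\sum_i\eta_{\sigma(i)}S^i)$. Moreover,
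$$H_i=R_{\zeta_i},\qquad\zeta_i=\sum_\sigma\lambda_\sigma\eta_{\sigma(i)},\qquad\sum_ic_i=\sum_i\Lambda(\eta_i)-\sum_i\Lambda(\zeta_i).$$

Pairing each $\sigma$ with $\sigma\circ(i\,j)$ shows that $S^j\ge S^i$ implies $\zeta_j\ge\zeta_i$. The arm $j$ chosen by FTL thus has $\zeta_j=z:=\max_i\zeta_i$, and $\log\mathbb E_{H_j}[e^{-\theta X}]=\Lambda(z-\theta)-\Lambda(z)$.

We claim that $\sum_ic_i\ge C_\gamma(z)$. With $Kz=\eta_1+(K-1)y$, the claim is the case $\varphi=\Lambda$ of
$$\sum_{i\ge2}\varphi(\eta_i)+K\varphi(z)\ge\sum_{i}\varphi(\zeta_i)+(K-1)\varphi(y).\tag{15}$$
Since $\sum_i\zeta_i=\sum_i\eta_i$, equality holds for affine $\varphi$. On a compact interval, $\Lambda(x)$ is an affine function plus $\int\Lambda''(a)(a-x)_+\,da$. It therefore suffices to prove (15) for $\varphi(x)=(a-x)_+$. Recall that $y\le z\le\eta_1$.

- If $a\ge z$, then $\varphi(x)=a-x$ at every argument on the right, while $\varphi(x)\ge a-x$ everywhere. The affine case gives (15).
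- If $a\le y$, then $\varphi$ vanishes at $y$, $z$ and $\eta_1$. Jensen's inequality gives $\sum_i\varphi(\zeta_i)\le\sum_i\varphi(\eta_i)$, which is (15).
- If $y<a<z$, then $\varphi(\zeta_i)\le z-\zeta_i$. The right side is at most $Kz-\sum_i\eta_i+(K-1)(a-y)=\sum_{i\ge2}(a-\eta_i)$, which is at most the left side.

The claim and (14) show that FTL belongs to COVER with margin $\omega$. The true instance is in $\mathcal V$, so Proposition 7 yields
$$\mathbb P_F(\tau<\infty)\le(K!)^{1/\varepsilon}e^{-\theta B}\sum_{t\ge1}e^{-\omega t/2}.$$
The factor multiplying $e^{-\theta B}$ does not depend on $B$. Letting $B\to\infty$ and then $\theta\uparrow g_K^\pm(\gamma)$ proves part 1.

### D.2 Lower Bound

Let $\theta>g_K^\pm(\gamma)$, and choose $z\le\gamma/2$ with $\Lambda(z-\theta)-\Lambda(z)>C_\gamma(z)$. Let $y$ correspond to $z$ as in Section 8. In $F^{(k)}$, give arm $k$ the distribution $R_{\gamma/2}$ and all other arms the distribution $R_y$.

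Put $P=R_{z-\theta}$, $U=R_z$ and $\ell=\mathbb E_P[-X]$. Then
$$\mathrm{KL}(P\|U)=\theta\ell-\Lambda(z-\theta)+\Lambda(z)<\theta\ell-C_\gamma(z),$$
so $\ell>0$. For every distribution $A$ on $\{-1,1\}$ and every arm $i$, the formula for $R_z$ gives
$$\frac1K\sum_k\mathrm{KL}(A\|F_i^{(k)})=\mathrm{KL}(A\|U)+\frac{C_\gamma(z)}K.$$
In Lemma 5 with $P_j=P$ and $U_j=U$, the average cost of any arm is therefore $\mathrm{KL}(P\|U)+C_\gamma(z)\le\theta\ell$. Hence $\frac1K\sum_k\mathcal E_B(\pi,F^{(k)})\le\theta(B+1)$, which proves part 2.

### D.3 The Two Limits

Let $\theta\le\gamma\le1$ and $w=\gamma/2-z\ge0$. By convexity,
$$\Lambda(z-\theta)-\Lambda(z)\le\theta\tanh(\theta-z)\le\gamma\min\{1,\gamma+w\}.$$
Since $C_\gamma'(z)=K(\Lambda'(y)-\Lambda'(z))\le0$, the quantity $C_\gamma(z)$ is nondecreasing in $w$. For $w\le1$, the points $y$, $z$ and $\gamma/2$ lie in $[-2,2]$, where $\Lambda$ is strongly convex. So $C_\gamma(z)\ge c\min\{w,1\}^2$ for an absolute constant $c>0$. As $\gamma\to0$, the inequality in (10) can therefore fail only for $w=O(\gamma)$.

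In that range, we use $\Lambda(x)=x^2/2+O(x^4)$ to write
$$\Lambda(z-\theta)-\Lambda(z)-C_\gamma(z)=\frac{\theta(\theta-\gamma)}2+\theta w-\frac{Kw^2}{2(K-1)}+O(\gamma^4).$$
The quadratic part is largest at $w=\theta(K-1)/K$, where it equals $\frac\theta2\bigl((2-1/K)\theta-\gamma\bigr)$. Thus, for fixed $t\in(0,1]$ and small $\gamma$, the value $\theta=t\gamma$ satisfies (10) if $(2-1/K)t<1$ and violates it if $(2-1/K)t>1$. This proves the first limit.

For the second, $\gamma/K$ is achievable, so part 2 gives $g_K^\pm(\gamma)\ge\gamma/K$. Part 1 and Proposition 4 give $g_K^\pm(\gamma)\le\gamma/K+\log(2eK)$ for $\gamma\ge\log K$. Hence $\gamma/g_K^\pm(\gamma)\to K$ as $\gamma\to\infty$. ∎
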